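\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\COR}{\operatorname{COR}}
\newcommand{\Pgtsp}{P_{\mathrm{gtsp}}}
\newcommand{\Ptsp}{P_{\mathrm{tsp}}}
\newcommand{\Patsp}{P_{\mathrm{atsp}}}

\title{The Traveling Salesperson Problem needs $\Theta(n \log (n/\log s))$ Binary Variables in Formulations of Size $s$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Traveling Salesperson Problem on $n$ nodes has a mixed-integer programming formulation of polynomial size with $O(n \log n)$ binary variables, and one of size $2^{O(n)}$ with none.
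  Known lower bounds on the number of binary variables are at most linear in $n$, and the method behind them cannot give more.
  We determine the trade-off between these two extremes.
  For every $s$ between $n^5$ and $2^{n/\operatorname{polylog} n}$, the minimum number of binary variables in a formulation with $s$ inequalities is $\Theta(n \log(n/\log s))$.
  This holds for the graphical, the symmetric and the asymmetric problem.
  In particular, $\Omega(n \log n)$ binary variables are necessary even with $2^{n^{0.99}}$ inequalities.
  The proof embeds an arbitrary sparse binary program into any large set of tours.
\end{abstract}

\section{Introduction}

Let $\Pgtsp(n)$ be the polyhedron of the Graphical Traveling Salesperson Problem (GTSP) on the complete graph with node set $[n] \coloneqq \{1,\dots,n\}$, that is, the convex hull of the edge multiplicity vectors of spanning, connected and Eulerian multigraphs~\cite{CFN}.
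Let $\Ptsp(n)$ and $\Patsp(n)$ be the convex hulls of the incidence vectors of undirected and of directed Hamiltonian cycles.
A \emph{formulation} of such a polyhedron $P$ is a set
\begin{equation}
  \label{eq_mip}
  Q = \{ (x,y,z) : Ax + By + B'z \leq d,\ z \in \{0,1\}^k \}
\end{equation}
such that $P$ is the convex hull of the projection of $Q$ onto the $x$-variables.
Its \emph{size} is the number of inequalities.
The coefficients are arbitrary real numbers, and the number of continuous variables is not restricted.
All logarithms are to base $2$.

Naddef asked whether integrality of the edge variables is enough to model the GTSP, and Carr and Simonetti gave a complexity-theoretic obstruction~\cite{CS}.
Walter~\cite{Walter} proved that it is not enough if the feasible set has to project exactly onto the tours, because the midpoint of two tours can be integral without being a tour.
For such exact models, midpoints also tell how many integer variables are needed: the integer parts of two Hamiltonian cycles must differ modulo $2$, which forces $\Omega(n \log n)$ variables (see the midpoint lemma in~\cite{LVZ}).

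A model that is only meant to give the right optimum may contain midpoints, and then the answer depends on its size.
The dynamic program of Held and Karp~\cite{HK} yields a formulation of size $2^{O(n)}$ with $k = 0$.
Cevallos, Weltge and Zenklusen~\cite{CWZ} gave one of polynomial size for $\Ptsp(n)$ with $k = O(n \log n)$, and noted that none with $o(n \log n)$ integer variables is known.
Improving on~\cite{HWZ}, they proved that $\Omega(n/\log n)$ general integer variables are needed for size $2^{o(n)}$.
For binary variables and size $s$, the theorems of Rothvo{\ss}~\cite{Rothvoss} and Balas~\cite{Balas} give $k + \log s = \Omega(n)$.
These proofs convert the formulation into a single linear program.
Since a linear program of size $2^{O(n)}$ exists, they cannot lead to a superlinear bound.

Our main result gives the number of binary variables up to a constant factor, for polynomial sizes and for nearly all larger ones.

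\begin{theorem}
  \label{thm_main}
  There is a constant $C$ such that for all sufficiently large $n$ and all $s$ with $n^5 \leq s \leq 2^{n/(\log n)^C}$, the minimum number of binary variables in a formulation of $\Pgtsp(n)$ of size at most $s$ is
  \[
    \Theta\Bigl( n \log \frac{n}{\log s} \Bigr).
  \]
  The same holds for $\Ptsp(n)$ and for $\Patsp(n)$.
\end{theorem}

Thus, for every fixed $\delta > 0$, allowing $2^{n^{1-\delta}}$ inequalities instead of polynomially many saves only a constant factor in the number of binary variables.
To get down to $O(n)$ binary variables one needs more than $2^{n/(\log n)^C}$ inequalities.

Fixing the binary variables leaves a linear program that still contains a $2^{-k}$ fraction of the tours.
The lower bound therefore follows from a statement about arbitrary large sets of tours.
A \emph{literal} of a binary variable $v$ is $v$ or $1-v$.
A \emph{sparse system} is a set of equations in binary variables, each requiring that a sum of literals of distinct variables equals $1$, such that every literal occurs in at most two equations.

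\begin{theorem}
  \label{thm_embedding}
  There are constants $\varepsilon, C_0 > 0$ with the following property.
  Let $D \geq C_0$, and let $F$ be a set of at least $n^n D^{-\varepsilon n}$ vertices of $\Patsp(n)$.
  Let $\mathcal{S} \subseteq \{0,1\}^m$ be the nonempty solution set of a sparse system with $1 \leq m \leq n/D^{C_0}$.
  Then there are a face $\Phi$ of $\Patsp(n)$ and an affine map $\pi$ such that $\pi(\Phi) \subseteq \conv(\mathcal{S})$, and $\pi(F \cap \Phi)$ contains at least $2^{-m/D-1}|\mathcal{S}|$ points of $\mathcal{S}$.
\end{theorem}

Large sets of tours have been studied as neighborhoods for local search~\cite{DW,GY}, and in connection with space--time trade-offs for dynamic programming~\cite{ADKY}.
Those that are products of two sets of perfect matchings occur in the nondeterministic communication complexity of connectivity, see Raz and Spieker~\cite{RS} and, recently, Zhang~\cite{Zhang}.
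Theorem~\ref{thm_embedding} assumes no structure of $F$.
Moreover, it produces a face of the whole polytope, and hence applies to every convex set between $\conv(F)$ and $\Patsp(n)$.

Theorem~\ref{thm_main} has two limitations.
First, the proof counts the values that $z$ can take.
For integer variables with at most $U$ values each it bounds $k \log U$, but it does not cover unbounded integer variables.
Second, sizes above $2^{n/(\log n)^C}$ are not covered.
This is caused by the logarithm in Theorem~\ref{thm_gjw} below, as Theorem~\ref{thm_embedding} also holds for constant $D$.

\section{Existence of the formulation}

The construction is a polyhedral version of the known combination of divide and conquer~\cite{GS} with dynamic programming~\cite{HK}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_main}]
  We start with $\Patsp(n)$.
  For $\sigma \in [n]$, split the positions $1,\dots,n$ into $\lceil n/\sigma \rceil$ intervals of length at most $\sigma$, called segments.
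  Consider the closed walks of length $n$ from node $1$ that repeat no node within a segment.
  They are the source--sink paths of an acyclic digraph whose states consist of the position, the current node and the set of nodes visited so far in the current segment.
  This digraph has $O(n^3 (en/\sigma)^\sigma)$ arcs.
  A unit flow in it is a convex combination of such walks.
  The average number $x_{vw}$ of traversals of the arc $(v,w)$ and the average number $y_{vj}$ of visits to $v$ in segment $j$ are linear functions of the flow.

  We require $\sum_j y_{vj} = 1$ for every node $v$.
  For every $v$ and every bit position $i$ we introduce the binary variable $z_{vi} = \sum_j \operatorname{bit}_i(j)\, y_{vj}$.
  Every tour gives a feasible point.
  Conversely, in a feasible point every $v$ has a segment $j$ with $y_{vj} = 1$.
  All walks in the combination then visit $v$ in segment $j$ and nowhere else, so they are tours.

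  Forgetting directions gives a formulation of $\Ptsp(n)$.
  For $\Pgtsp(n)$ we route a flow of value $x_{vw}$ from $v$ to $w$ for every arc $(v,w)$, and bound each edge variable from below by the total flow on its edge.
  This takes $O(n^4)$ further inequalities.
  It is correct because every closed spanning walk can be shortcut to a tour, and because the recession cone of $\Pgtsp(n)$ is the nonnegative orthant.

  Let $\lambda \coloneqq n/\log s$, which tends to infinity, and $\sigma \coloneqq \lceil n/\lambda^2 \rceil$.
  There are $O(n \log \lambda)$ binary variables.
  Either $\sigma = 1$, or $(en/\sigma)^\sigma \leq (e\lambda^2)^{2n/\lambda^2} = s^{o(1)}$.
  In both cases the size is $O(n^4)\, s^{o(1)} \leq s$.
\end{proof}

\section{Switches}

From now on, a tour is a directed Hamiltonian cycle, written as a word over the alphabet $[n]$ that starts with the letter $1$.
Subwords are always contiguous.
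Our building block is a \emph{switch}, which is a pair of words
\[
  a\,u\,\omega\,b \quad \text{(state $0$)} \qquad \text{and} \qquad \omega\,u\,c \quad \text{(state $1$)},
\]
where $a,b,c,u$ are letters and $\omega$ is a nonempty word.
A tour can visit $u$ immediately before the path $\omega$ or immediately after it, but doing both would close a subtour.
In this section we show that every random word of large entropy has many switches.
The main step is to bound the number of words in which one can tell from $\omega$ and $u$ on which side of $\omega$ the letter $u$ belongs.

Let $L = 4^d$.
For $w \in [n]^L$ and $i < j$ we write $w_{(i,j)} \coloneqq w_{i+1} \cdots w_{j-1}$.
A \emph{rule} specifies a set $S_{ij}(\omega) \subseteq [n]$ for all $i < j$ and all words $\omega$ of length $j-i-1$.
We say that $w$ \emph{obeys} the rule on $\Gamma \subseteq [L]$ if
\[
  w_i \in S_{ij}(w_{(i,j)}) \quad \text{and} \quad w_j \notin S_{ij}(w_{(i,j)}) \qquad \text{for all } i < j \text{ in } \Gamma .
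\]
The weighting in the next proof is in the spirit of Hansel's lemma~\cite{Hansel}.

\begin{lemma}
  \label{lem_rule}
  For every rule and every $\Gamma \subseteq [L]$, at most $3 e^L 2^{-d|\Gamma|/16} n^L$ words obey the rule on $\Gamma$.
\end{lemma}

\begin{proof}
  Let $w$ be uniform in $[n]^L$.
  Call functions $\varphi_i \colon [n] \to \R_{\geq 0}$, $i \in \Gamma$, \emph{admissible} if $\sum_{i \in \Gamma} \varphi_i(u) \leq L$ for all $u$, and if there is a fixed order of the positions such that each $\varphi_i$ is determined by the letters of $w$ that precede position $i$ in this order.
  Admissible functions satisfy
  \begin{equation}
    \label{eq_admissible}
    \E \prod_{i \in \Gamma} \varphi_i(w_i) \leq e^L .
  \end{equation}
  Indeed, let $\bar\varphi_i$ be the average of $\varphi_i$ over $[n]$.
  Given the preceding letters, $\varphi_i(w_i) e^{-\bar\varphi_i}$ has expectation $\bar\varphi_i e^{-\bar\varphi_i} \leq 1$.
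  So the product of these terms has expectation at most $1$, and $\sum_i \bar\varphi_i \leq L$ gives~\eqref{eq_admissible}.

  We construct three admissible families.
  Abbreviate $S_{ij} \coloneqq S_{ij}(w_{(i,j)})$, and for $i \in \Gamma$ let
  \[
    A_i \coloneqq \bigcap_{j \in \Gamma,\, j > i} S_{ij}
    \qquad \text{and} \qquad
    B_i \coloneqq \bigcap_{j \in \Gamma,\, j < i} ([n] \setminus S_{ji}),
  \]
  where empty intersections equal $[n]$.
  The set $A_i$ depends only on the letters to the right of $i$, and $B_i$ only on those to its left.
  Divide $[L]$ recursively into quarters.
  For an interval $J$ of this subdivision with $|J| > 1$, let $J_1,\dots,J_4$ be its quarters from left to right, and let
  \[
    N_J \coloneqq \bigcup_{i \in J_2 \cap \Gamma} \ \bigcap_{j \in J_3 \cap \Gamma} S_{ij} .
  \]
  This set depends only on the letters in $J_2 \cup J_3$.
  For $i \in \Gamma$ and $u \in [n]$, let
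  \begin{itemize}
  \item $a_i(u)$ count the intervals $J$ with $i \in J_1$ and $u \notin \bigcup_{j \in J_2 \cap \Gamma} A_j$,
  \item $b_i(u)$ count the intervals $J$ with $i \in J_4$ and $u \notin \bigcup_{j \in J_3 \cap \Gamma} B_j$,
  \item $c_i(u)$ count the intervals $J$ with $i \in J_1$ and $u \notin N_J$, or with $i \in J_4$ and $u \in N_J$.
  \end{itemize}
  The set $N_J$ contains $A_j$ for $j \in J_2 \cap \Gamma$ and is disjoint from $B_j$ for $j \in J_3 \cap \Gamma$.
  Hence $c_i(u) \leq a_i(u) + b_i(u)$.
  We claim that the three families
  \[
    \mathbf{1}[u \in A_i]\, 2^{a_i(u)}, \qquad \mathbf{1}[u \in B_i]\, 2^{b_i(u)}, \qquad (8/7)^d\, 2^{-c_i(u)}
  \]
  are admissible.

  For the first one, order the positions from right to left.
  Fix $u$ and evaluate the sum over $i$ recursively along the subdivision.
  If $u \in A_j$ for some $j \in J_2 \cap \Gamma$, then the sums of the four quarters of $J$ are just added.
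  Otherwise, the sum of $J_1$ is doubled and that of $J_2$ is zero.
  By induction, the sum of $J$ is at most $|J|$.
  The second family is symmetric.
  For the third one, order the positions recursively as $J_2, J_3, J_1, J_4$.
  In each $J$, exactly one of $J_1$ and $J_4$ receives a factor $1/2$.
  Thus $\sum_i 2^{-c_i(u)} \leq (7/2)^d$, which proves the claim.

  If $w$ obeys the rule on $\Gamma$, then $w_i \in A_i \cap B_i$ for all $i \in \Gamma$.
  The three products in~\eqref{eq_admissible} then multiply to at least $(8/7)^{d|\Gamma|}$, so one of them is at least $(8/7)^{d|\Gamma|/3} \geq 2^{d|\Gamma|/16}$.
  Markov's inequality concludes the proof.
\end{proof}

We write $H$ for the Shannon entropy.

\begin{lemma}
  \label{lem_switch}
  Let $L = 4^d$ with $d$ larger than an absolute constant, and let $\Lambda \coloneqq 2L^{10}$.
  Let $Y$ be a random word in $[n]^L$ with $H(Y) \geq L \log n - dL/400$.
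  Then there are positions $i,j$ with $j \geq i+2$ and a probability distribution $\kappa$ on tuples $(a,b,c,u,\omega)$ with the following property.
  If $p_0$ and $p_1$ are the distributions of $Y_{i-1} \cdots Y_j$ and of $Y_{i+1} \cdots Y_{j+1}$, then
  \begin{equation}
    \label{eq_switch}
    \kappa(a,b,c,u,\omega) \leq \Lambda \min\Bigl\{ \frac{p_0(au\omega b)}{n},\, \frac{p_1(\omega uc)}{n^2} \Bigr\},
  \end{equation}
  and the marginal on the first three entries satisfies $\kappa(a,b,c) \leq \Lambda/n^3$.
\end{lemma}

\begin{proof}
  Let $\alpha \coloneqq L^2/n$.
  A position $i$ of a word $w$ is \emph{left-heavy} if, for some $h < i$, the probability of $Y_i = w_i$ given $Y_h \cdots Y_{i-1} = w_h \cdots w_{i-1}$ is defined and exceeds $\alpha$.
  \emph{Right-heavy} positions are defined symmetrically, and a position is \emph{heavy} if it is one of the two.
  Given $w_1 \cdots w_{i-1}$, at most $L/\alpha = n/L$ letters make position $i$ left-heavy.
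  So at most $2^L L^{-L/32} n^L$ words have $L/32$ or more left-heavy positions, and likewise for right-heavy ones.

  Let $i < j$ be even positions in $[2,L-2]$, and define $p_0,p_1$ as in the statement.
  Let $P_0(u,\omega)$ be the probability of $Y_i \cdots Y_{j-1} = u\omega$, and $P_1(u,\omega)$ that of $Y_{i+1} \cdots Y_j = \omega u$.
  Call $au\omega b$ \emph{light} if $p_0(au\omega b) \leq \alpha^2 P_0(u,\omega)$, and call $\omega uc$ \emph{light} if $p_1(\omega uc) \leq \alpha P_1(u,\omega)$.
  Let $q_0(u,\omega)$ be the total $p_0$-probability of the light words $au\omega b$, and $q_1(u,\omega)$ the total $p_1$-probability of the light words $\omega uc$.
  Consider the rule
  \[
    S_{ij}(\omega) \coloneqq \{ u : q_0(u,\omega) \geq q_1(u,\omega) \},
  \]
  extended arbitrarily to the other pairs of positions.

  Call a word \emph{exceptional} if it has at least $L/16$ heavy positions, or if it obeys the rule on some set of at least $L/4$ positions.
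  By Lemma~\ref{lem_rule}, the number of exceptional words is at most
  \[
    \bigl( 2 \cdot 2^L 2^{-dL/16} + 2^L \cdot 3e^L 2^{-dL/64} \bigr) n^L \leq 2^{-dL/100} n^L .
  \]
  If $Y$ were exceptional with probability at least $1/2$, we would have $H(Y) \leq 1 + L \log n - dL/200$, contrary to the assumption.

  Let $\Gamma$ be the set of even $i \in [2,L-2]$ such that none of $i-1$, $i$, $i+1$ is heavy in $Y$.
  If $Y$ is not exceptional, then $|\Gamma| \geq L/2 - 1 - L/8 \geq L/4$, and so the rule fails for some $i < j$ in $\Gamma$.
  For $i < j$ in $\Gamma$, both $Y_{i-1} \cdots Y_j$ and $Y_{i+1} \cdots Y_{j+1}$ are light.
  Hence the probability that a given pair lies in $\Gamma$ and violates the rule is at most $\sum_{u,\omega} \min\{q_0,q_1\}$.
  It follows that this sum is at least $1/L^2$ for some pair $i < j$, which we fix.

  Define
  \[
    \mu(a,b,c,u,\omega) \coloneqq \frac{p_0(au\omega b)\, p_1(\omega uc)}{\max\{P_0(u,\omega), P_1(u,\omega)\}}
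  \]
  if both words are light and have positive probability, and $\mu \coloneqq 0$ otherwise.
  By lightness we have $\mu \leq \alpha\, p_0(au\omega b)$ and $\mu \leq \alpha^2 p_1(\omega uc)$, as well as $\sum_{u,\omega} \mu \leq \alpha^3$ for all $a,b,c$.
  The total mass of $\mu$ is $|\mu| = \sum_{u,\omega} q_0 q_1/\max\{P_0,P_1\}$.
  The Cauchy--Schwarz inequality gives
  \[
    L^{-4} \leq \Bigl( \sum_{u,\omega} \sqrt{q_0 q_1} \Bigr)^2 \leq |\mu| \sum_{u,\omega} \max\{P_0,P_1\} \leq 2|\mu| .
  \]
  Therefore $\kappa \coloneqq \mu/|\mu|$ has the required properties.
\end{proof}

\section{Fitting many words into one tour}

Fix a set $F$ of tours.
A sequence of words \emph{fits} if its members occur as pairwise disjoint subwords of a single tour in $F$.
Its \emph{defect} is the minimum number of words that must be deleted so that the rest fits.

The next lemma uses conditioning to reduce correlations, as in~\cite{RT}.
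It also uses Marton's inequality~\cite{Marton} in the following form.
If $\nu$ is a distribution on $R$-tuples and $p^R$ is a product distribution, then they have a coupling in which the expected number of differing entries is at most $\sqrt{R \cdot \mathrm{KL}(\nu \| p^R)}$, where $\mathrm{KL}$ is the relative entropy.

\begin{lemma}
  \label{lem_independent}
  Let $\varepsilon \coloneqq 1/15000$ and $D \geq 64$, and let $L = 4^d$ be the largest power of $4$ that is at most $D$.
  Let $|F| \geq n^n D^{-\varepsilon n}$ and $1 \leq R \leq n/(8D)$.
  Then there is a random word $Y$ of $L$ distinct letters with $H(Y) \geq L \log n - dL/400$ such that $R$ independent copies of $Y$ have expected defect at most $\sqrt{R^3 D^3/n}$.
\end{lemma}

\begin{proof}
  Let $M \coloneqq \lfloor n/L \rfloor \geq n/(2L)$.
  Choose a tour uniformly from $F$, cut its first $ML$ letters into $M$ blocks of length $L$, and let $Y^1,\dots,Y^M$ be these blocks in uniformly random order.
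  Their joint entropy is at least $ML \log n - \varepsilon n \log D$.
  The numbers
  \[
    \delta_t \coloneqq L \log n - H(Y^{t+1} \mid Y^1,\dots,Y^t), \qquad 0 \leq t < M,
  \]
  are thus nonnegative with sum at most $\varepsilon n \log D$.
  They are nondecreasing because the blocks are exchangeable.
  Hence $\delta_t \leq \Delta \coloneqq 4\varepsilon L \log D$ for $t \leq M/2$.
  Since $R \leq M/4$, there is a multiple $t$ of $R$ with $t+R \leq M/2$ and $\delta_{t+R} - \delta_t \leq 4R\Delta/M$.

  Given $Y^1,\dots,Y^t$, let $\nu$ be the distribution of the next $R$ blocks and $p$ their common marginal.
  By the chain rule,
  \[
    \E[L \log n - H(p)] = \delta_t \leq \Delta
    \quad \text{and} \quad
    \E\, \mathrm{KL}(\nu \| p^R) = \sum_{r=0}^{R-1} (\delta_{t+r} - \delta_t) \leq \frac{4R^2\Delta}{M} .
  \]
  Fix an outcome of $Y^1,\dots,Y^t$ for which both quantities are at most three times these bounds, and let $Y$ have distribution $p$.
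  From $d \geq (\log D)/3$ we get $3\Delta \leq dL/400$.
  Moreover, $\mathrm{KL}(\nu \| p^R) \leq R^2 D^3/n$.
  Every sequence in the support of $\nu$ fits, so Marton's inequality gives the bound on the defect.
\end{proof}

The words that we want to fit will not be independent.
The following lemma finds most of them inside a larger independent sample.
It is a version of the spread lemma~\cite{ALWZ}, proved by the resampling argument of~\cite{MNSZ}.

\begin{lemma}
  \label{lem_spread}
  Let $p^{(1)},\dots,p^{(N)}$ be distributions on finite sets, and let $V = (V_1,\dots,V_N)$ be a random tuple with
  \begin{equation}
    \label{eq_spread}
    \Pr[V_j = v_j \text{ for all } j \in J] \leq K^{|J|} \prod_{j \in J} p^{(j)}(v_j)
  \end{equation}
  for all $J \subseteq [N]$ and all values $v_j$.
  Let $W_1,\dots,W_N$ be independent lists, where $W_j$ consists of $\rho$ independent samples from $p^{(j)}$.
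  Then these lists can be coupled with a copy $V'$ of $V$ such that the expected number of $j$ with $V'_j \notin W_j$ is at most $3NK/\rho$.
\end{lemma}

\begin{proof}
  Let $f$ be the density of $V$ with respect to $\prod_j p^{(j)}$.
  Take $V$ independent of the lists, and insert each $V_j$ into $W_j$ at a uniformly random place.
  A \emph{transversal} picks one place in each extended list.
  Let $Z$ be the average of $f$ over all $(\rho+1)^N$ transversals.
  Then $Z$ is the density of the extended lists with respect to independent lists of length $\rho+1$, and so $\E[1/Z] \leq 1$.

  Choose a transversal with probability proportional to $f$, and let $V'$ be its entries.
  This is the conditional distribution of the inserted transversal given the extended lists.
  Hence $V'$ is distributed as $V$.
  Let $O$ be the set of $j$ for which the inserted place is chosen.
  For $j \notin O$ we have $V'_j \in W_j$.

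  At most a $\rho^{-|J|}$ fraction of all transversals use the inserted places exactly in a given set $J$.
  For each of them, the expectation of $f$ given $V$ is the marginal density of $(V_j)_{j \in J}$, which is at most $K^{|J|}$.
  Thus
  \[
    \E[Z\, 2^{|O|}] \leq \sum_{J \subseteq [N]} (2K/\rho)^{|J|} \leq e^{2NK/\rho} .
  \]
  By Jensen's inequality, $\E|O| \leq \log \E[Z\, 2^{|O|}] + \log \E[1/Z] \leq 3NK/\rho$.
\end{proof}

\section{Embedding a sparse system}

\begin{proof}[Proof of Theorem~\ref{thm_embedding}]
  Let $\varepsilon$ and $L$ be as in Lemma~\ref{lem_independent}, and set
  \[
    \eta \coloneqq D^{-2}, \quad \Lambda \coloneqq 2L^{10}, \quad \gamma \coloneqq \frac{1}{2\Lambda}, \quad \beta \coloneqq \frac{\eta\gamma^4}{2}, \quad K \coloneqq 1 + \frac{2\Lambda}{\beta^8}, \quad \rho \coloneqq \Bigl\lceil \frac{K}{\eta} \Bigr\rceil .
  \]
  Let $N \coloneqq 4m$ and $R \coloneqq N\rho$.
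  Note that $\rho$ is bounded by a fixed power of $D$.
  For sufficiently large $C_0$ we therefore have $R \leq n/(8D)$ and $\sqrt{R^3D^3/n} \leq \eta N$.
  Take $Y$ from Lemma~\ref{lem_independent}, and then $p_0$, $p_1$ and $\kappa$ from Lemma~\ref{lem_switch}.

  \paragraph{The layout.}
  Each variable $v$ gets four switches $(v,i,j)$ with $i,j \in \{0,1\}$.
  The switch $(v,i,j)$ represents the literal $v$ if $i = j$, and the literal $1-v$ otherwise.
  A switch has three \emph{terminals}, which are placeholders for its letters $a$, $b$ and $c$.
  The switches $(v,i,0)$ and $(v,i,1)$ share their $a$-terminal, and the switches $(v,0,j)$ and $(v,1,j)$ share their $b$-terminal.
  We assign each occurrence of a literal in an equation to its own switch representing this literal, which is possible since the system is sparse.
  The switches assigned to one equation share their $c$-terminal, and every other switch has a private $c$-terminal.
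  The four $c$-terminals of a variable are distinct.

  A solution in $\mathcal{S}$ puts each switch into the state given by the value of its literal.
  We say that a switch \emph{uses} its $a$- and $b$-terminals in state $0$, and its $c$-terminal in state $1$.
  In a solution, every terminal is used at most once, and every termin, except for the private ones, is used exactly once.

  \paragraph{Choosing the letters.}
  We apply dependent random choice~\cite{FS}.
  Call a triple $(a,b,c)$ \emph{popular} if $\kappa(a,b,c) \geq 1/(2n^3)$.
  Popular triples have total probability at least $1/2$, so there are at least $\gamma n^3$ of them.
  Let $X(a,b)$ be the set of $c$ for which $(a,b,c)$ is popular.
  The \emph{link} of a quadruple in $[n]^4$ is the set of pairs $(a,b)$ such that $X(a,b)$ contains all four of its entries.
  The quadruple is \emph{poor} if its link has fewer than $\beta n^2$ elements.

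  For a uniformly random pair $(a,b)$ we have $\E|X(a,b)|^4 \geq \gamma^4 n^4$, while the expected number of poor quadruples in $X(a,b)^4$ is at most $\beta n^4$.
  Hence there is a set $X = X(a,b)$ for which $|X|^4$ exceeds $1/\eta$ times the number of poor quadruples in $X^4$ by at least $\gamma^4n^4/2$.
  In particular, $|X| \geq \gamma n/2$, and at most an $\eta$ fraction of $X^4$ is poor.

  We now make three rounds of random choices, independently within each round.
  \begin{enumerate}
  \item
    Each $c$-terminal gets a uniformly random letter from $X$.
    A variable is \emph{poor} if its four $c$-terminals form a poor quadruple.
  \item
    For each variable that is not poor, choose the letters $(a_0,a_1,b_0,b_1)$ of its $a$- and $b$-terminals uniformly among those for which all four pairs $(a_i,b_j)$ lie in the link.
    By two applications of the Cauchy--Schwarz inequality, there are at least $\beta^4 n^4$ choices.
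    For a poor variable, choose these letters uniformly from $[n]^4$.
  \item
    For each switch of a variable that is not poor, the letters $(a,b,c)$ of its terminals form a popular triple.
    Draw $(u,\omega)$ from $\kappa$ conditioned on this triple, and assign the words $au\omega b$ and $\omega uc$ to the states $0$ and $1$.
    For each switch of a poor variable, draw the two words from $p_0$ and $p_1$ instead.
  \end{enumerate}
  Any $r$ distinct terminals receive prescribed letters with probability at most $(\beta^{-4}/n)^r$.

  \paragraph{Most words of a solution fit.}
  Fix a solution in $\mathcal{S}$.
  For each switch $e$, let $V_e$ be the word of its state, and let $p^{(e)}$ be $p_0$ or $p_1$ according to this state.
  We claim that~\eqref{eq_spread} holds.

  Let $r_e \in \{1,2\}$ be the number of terminals used by $e$.
  For a word $v_e$, let $I_e$ be the indicator of the event that these terminals receive the letters prescribed by $v_e$.
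  Given the letters of all terminals, the $V_e$ are independent.
  By~\eqref{eq_switch} and popularity, the conditional probability of $V_e = v_e$ is at most
  \[
    p^{(e)}(v_e) \bigl( 1 + 2\Lambda n^{r_e} I_e \bigr),
  \]
  where the first summand accounts for poor variables.
  Different switches use different terminals.
  Expanding the product over $e \in J$ and taking expectations thus gives at most $\prod_{e \in J} p^{(e)}(v_e) (1 + 2\Lambda\beta^{-4r_e})$, which proves the claim.

  Each $p^{(e)}$ is the distribution of a subword of $Y$.
  So the lists in Lemma~\ref{lem_spread} can be cut out of $R$ independent copies of $Y$.
  By Lemmas~\ref{lem_independent} and~\ref{lem_spread}, the expected defect of $(V_e)_e$ is at most $\eta N + 3\eta N = 16\eta m$.
  Let us \emph{drop} the variables of the deleted words as well as all poor variables.
  In expectation, at most $17\eta m$ variables are dropped, and the words of the other variables fit.

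  Fix an outcome of the random choices for which this bound holds on average over $\mathcal{S}$.
  Then at least half of the solutions drop at most $34\eta m$ variables.
  For large $C_0$, the number of ways to choose that many variables together with their values is at most $(2e/(34\eta))^{34\eta m} \leq 2^{m/D}$.
  We obtain a set $\mathcal{S}' \subseteq \mathcal{S}$ with $|\mathcal{S}'| \geq 2^{-m/D-1}|\mathcal{S}|$ whose members drop the same variables and agree on their values.
  From now on we ignore the switches of the dropped variables.
  Since the words of some solution fit, the words $u\omega$ of the remaining switches are pairwise disjoint.

  \paragraph{The face.}
  Consider a remaining switch.
  Let $f$ and $\ell$ be the first and the last letter of $\omega$, and let $x(\omega)$ be the sum of the variables of the arcs of the path $\omega$.
  Each of the two words of the switch consists of distinct letters.
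  Hence the following bounds, subtour inequality and degree inequalities are valid for $\Patsp(n)$:
  \begin{subequations}
    \label{eq_face}
    \begin{gather}
      x_e \leq 1 \quad \text{for all arcs $e$ of $\omega$}, \qquad x(\omega) + x_{uf} + x_{\ell u} \leq |\omega|, \\
      x_{\ell u} + x_{\ell b} \leq 1, \qquad x_{\ell u} + x_{au} \leq 1, \qquad x_{uf} + x_{uc} \leq 1 .
    \end{gather}
  \end{subequations}
  We associate the arcs $(a,u)$, $(\ell,b)$ and $(u,c)$ with the three terminals of the switch.
  The arcs associated with one terminal are distinct and have a common tail or a common head, so their variables sum to at most $1$.

  Let $\Phi$ be the face on which~\eqref{eq_face} holds with equality for all remaining switches, and on which the sum at each of their non-private terminals equals $1$, with one exception.
  If an equation contains a true literal of a dropped variable, then we require the sum at its terminal to be $0$.

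  For a tour in $\Phi$, equality in~\eqref{eq_face} gives
  \[
    x_{uc} = x_{\ell u} \qquad \text{and} \qquad x_{uf} = x_{au} = x_{\ell b} = 1 - x_{\ell u} .
  \]
  We take $x_{\ell u}$ as the state of the switch.
  Let $\pi$ assign to each remaining variable $v$ the state of $(v,0,0)$, and to each dropped variable its value in $\mathcal{S}'$.
  The equations at the $a$- and $b$-terminals say that every switch has the state of its literal.
  The equations at the $c$-terminals then say that $\pi(x) \in \mathcal{S}$.
  Hence $\pi(\Phi) \subseteq \conv(\mathcal{S})$.

  Conversely, for each solution in $\mathcal{S}'$ there is a tour in $F$ that contains the words of all remaining switches.
  In either state, the arcs of the word make all inequalities~\eqref{eq_face} tight.
  The tour therefore contains the arc of a switch at a terminal exactly if the switch uses this terminal.
  So the tour lies in $\Phi$, and $\pi$ maps it to the given solution.
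\end{proof}

\section{Nonexistence of smaller formulations}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the minimum size of a formulation with $k = 0$.
By a theorem of Balas~\cite{Balas}, the convex hull of $t$ polytopes of extension complexity at most $s$ has extension complexity at most $t(s+1)$.
We also need the following result of G\"o\"os, Jain and Watson.
Their graphs are obtained from constant-degree expanders by replacing each node with a clique of constant size, see also Section~2 of~\cite{SSW}.

\begin{theorem}[\cite{GJW}]
  \label{thm_gjw}
  For every sufficiently large $m$ there is a graph with at most $m$ nodes and with maximum degree $O(1)$ whose stable set polytope has extension complexity $2^{\Omega(m/\log m)}$.
\end{theorem}

For a graph $G = (V,E)$ without isolated nodes, let
\[
  \COR(G) \coloneqq \conv\bigl\{ \bigl( (\xi_i)_{i \in V}, (\xi_i\xi_j)_{ij \in E} \bigr) : \xi \in \{0,1\}^V \bigr\} .
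\]
The stable set polytope of $G$ is the face on which all edge coordinates vanish.
Complementing any subset of the $\xi_i$ induces an affine symmetry of $\COR(G)$, and these symmetries act transitively on the vertices.

The vertices of $\COR(G)$ are described by a sparse system with $6|E|$ variables.
For each node $i$ take a copy $\xi_{ij}$ of $\xi_i$ for each neighbor $j$, and join consecutive copies by equations $\xi_{ij} + (1-\xi_{ij'}) = 1$.
For each edge $ij$ with $i < j$ take four new variables $\zeta^{00},\zeta^{01},\zeta^{10},\zeta^{11}$ and the equations
\[
  (1-\xi_{ij}) + \zeta^{10} + \zeta^{11} = 1, \quad
  \xi_{ij} + \zeta^{00} + \zeta^{01} = 1, \quad
  (1-\xi_{ji}) + \zeta^{01} + \zeta^{11} = 1 .
\]
Every literal occurs at most twice.
Every $\xi \in \{0,1\}^V$ extends to a unique solution, and in this solution $\zeta^{11} = \xi_i\xi_j$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_main}]
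  A formulation of a polyhedron yields one of any of its faces by adding one equation.
  The polytope $\Ptsp(n)$ is the face of $\Pgtsp(n)$ on which the variables sum to $n$.
  Moreover, $\Patsp(\lfloor n/2 \rfloor)$ is isomorphic to a face of $\Ptsp(n)$.
  To see this, replace each node by a forced edge from an entry node to an exit node, subdivide one of these edges if $n$ is odd, and allow further edges only between exit and entry nodes.
  So it suffices to treat $\Patsp(n)$ for $s \leq 2^{n/(\log n)^{2C_0+2}}$, and to take $C \coloneqq 2C_0+3$.

  Let
  \[
    D \coloneqq (n/\log s)^{1/(C_0+1)} \geq (\log n)^2 \qquad \text{and} \qquad m \coloneqq \lfloor n/D^{C_0} \rfloor = \lfloor D \log s \rfloor .
  \]
  Suppose that $\Patsp(n)$ has a formulation~\eqref{eq_mip} of size at most $s$ with $k \leq \frac{\varepsilon}{2}\, n \log D$.
  Every tour is a vertex of $\Patsp(n)$, and hence the projection of a point in $Q$.
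  So there is a value $z^\star$ that is feasible for a set $F$ of at least $(n-1)!\, 2^{-k} \geq n^n D^{-\varepsilon n}$ tours.
  Fixing $z = z^\star$ and projecting gives a polytope $P^\star$ with
  \[
    F \subseteq P^\star \subseteq \Patsp(n) \qquad \text{and} \qquad \xc(P^\star) \leq s .
  \]

  By Theorem~\ref{thm_gjw}, there is a graph $G$ whose sparse system has at most $m$ variables and which satisfies $\log \xc(\COR(G)) = \Omega(m/\log m)$.
  Apply Theorem~\ref{thm_embedding} to $F$ and this system, and project $\pi(P^\star \cap \Phi)$ onto the coordinates of $\COR(G)$.
  We obtain a polytope $P' \subseteq \COR(G)$ with $\xc(P') \leq s + 2$ that contains at least a $2^{-m/D-1}$ fraction of the vertices of $\COR(G)$.

  Take the images of $P'$ under $t \coloneqq \lceil m\, 2^{m/D+1} \rceil$ independent random complementations.
  A given vertex lies in none of them with probability at most $e^{-m}$, and there are at most $2^m$ vertices.
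  For some choice, the convex hull of the images is therefore $\COR(G)$.
  The theorem of Balas now gives
  \[
    \log \xc(\COR(G)) \leq \log t + \log(s+3) = O(m/D + \log m) = O\bigl(m/(\log m)^2\bigr),
  \]
  which is a contradiction for large $n$.
  Hence $k > \frac{\varepsilon}{2}\, n \log D = \Omega(n \log(n/\log s))$.
\end{proof}

\end{document}
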